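# The online conformal step is not idempotent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking a batch twice is the same as ranking it once. Ranking a stream against its own past behaves differently. On exchangeable, almost surely distinct input, one online fence-post step is calibrated to within $1/n$ at time $n$, under any interpolation through all its knots. We show that a stack of $k$ such steps has worst-case calibration error of exact order $(\log n)^{k-1}/n$ for each fixed $k$. The worst case remains $n^{-1+o(1)}$ if and only if $k=o(\log n)$. At depth $\alpha\log n$, for small $\alpha$, we find the exact polynomial exponent of the unrandomized stack's mean bias. Randomized smoothing keeps exact calibration at every depth, but fixing a single random bit raises the error to at least $n^{-1/2-o(1)}$ at some depth below $\frac14\log n$. The smoothed stack is exactly a Wright–Fisher genealogy. After about $2n$ steps on average, its perfectly calibrated output no longer depends on the current observation.

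## 1 Introduction

A calibration step ought to be harmless on a stream that is already calibrated. A system that composes transforms freely will sooner or later rely on this, because one conformal step will receive the output of another.

The grammar of [G] makes such compositions legal. Its conformal operator is the fence-post transform, run online:

$$
U_t=\frac{1+\#\{s<t:Y_s\le Y_t\}}{t}. \tag{1}
$$

On exchangeable, distinct input, $U_n$ is within Kolmogorov distance $1/n$ of uniform. This certificate survives any increasing interpolation through all the knots [G, Proposition 6]. That paper observes that downstream fitting can lose the certificate, and suggests a closing fence-post step when a terminal one is wanted. It makes no claim that the interpolated operator preserves exchangeability, and it leaves the rules of composition largely open.

We study the most favorable composition. The input is exchangeable, no model is fitted, and every operator in the chain is itself a fence-post step. What certificate does the chain carry?

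Two steps can be computed by hand. Let $U'$ be the result of applying (1) to $U$. The $U_t$ are independent and uniform on their grids (Rényi, 1962), and $\sum_{j=1}^n\lfloor js/n\rfloor=(sn+s-n+\gcd(s,n))/2$. With $H_n$ the harmonic number, this gives

$$
\mathbb E U'_n-\frac12=\frac1{2n}\Big(2-H_n+\frac1n\sum_{s<n}\frac{\gcd(s,n)}s\Big).
$$

The first step has a bias of half a cell. At $n=1000$ the second has a bias of about $-2.7$ cells. It has stored the coarse early emissions of the first step, and it keeps correcting for them after the first step has improved.

The overcorrection compounds with depth.

| depth $k$ | stack | behavior at time $n$ | result |
|---|---|---|---|
| fixed | worst case | error of order $(\log n)^{k-1}/n$ | Theorem 4 |
| $\alpha\log n$, $\alpha$ small | iterates of (1) | mean bias of size $n^{-1+\varphi(\alpha)+o(1)}$ | Theorem 6 |
| at least $\frac14\log n$ | worst case | error at least $n^{-1/2-o(1)}$ | Corollary 8 |
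| about $2n$ on average | smoothed | exactly calibrated, ignores $Y_n$ | Proposition 1 |

The exponent is

$$
\varphi(\alpha)=w+\alpha\log\frac{1-w}{w},\qquad\text{where }\alpha=w(1-w),\quad 0<w\le\tfrac12. \tag{2}
$$

It increases continuously from $0$ to $\varphi(1/4)=1/2$. Logarithmically many certified operators can therefore degrade the conformal rate to the ordinary sampling error of an empirical distribution function.

## 2 The stack as an operator

The input $Y_1,\dots,Y_n$ is exchangeable and almost surely distinct throughout. By *iid input* we mean independent draws from one continuous law.

Layer $0$ is the input. Rung $j$ produces layer $j$ by $U^j_t=T^j_t(U^{j-1}_t)$. The map $T^j_t$ is nondecreasing, and is determined by $Y_1,\dots,Y_{t-1}$ and by random seeds independent of the data. We require only that the emission lie in its rank cell: almost surely,

$$
\frac{K^j_t-1}t<U^j_t\le\frac{K^j_t}t,\qquad K^j_t=1+\#\{s<t:U^{j-1}_s\le U^{j-1}_t\}. \tag{3}
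$$

A *stack* is a sequence of rungs. Fixed increasing links such as the probit can be absorbed into the maps. Three stacks recur.

- The **discrete stack** emits $K^j_t/t$, so it iterates (1).
- The **interpolated stack** iterates the operator gaussianize-full of [G]. This joins the $i$th smallest stored value to $\Phi^{-1}(i/t)$ piecewise linearly, and we read its output on the probability scale. For the tails and for $t\le2$, any strictly increasing extension will do.
- The **smoothed stack** emits $\tilde U^j_t=(\tilde K^j_t-1+\xi^j_t)/t$, where the seeds $\xi^j_t$ are independent and uniform on $(0,1]$.

The discrete and smoothed stacks see only ranks, so their output laws do not depend on the input law. A stack is *tie-free* if each layer has almost surely distinct values. The smoothed stack is tie-free, and so is the interpolated stack on iid input.

The calibration defect and the mean bias at depth $k$ and time $t$ are

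$$
d_k(t)(u)=u-\Pr\{U^k_t\le u\},\qquad m_k(t)=\int_0^1d_k(t)=\mathbb E U^k_t-\tfrac12 .
$$

The *calibration error* is $\|d_k(t)\|_\infty$. It is at least $\|d_k(t)\|_1$, which is at least $|m_k(t)|$. Let $\delta_k(n)$ be the supremum of $\|d_k(n)\|_\infty$ over all stacks and inputs. Then $\delta_1(n)=1/n$.

Call a stack *one-sided*, with sign $\sigma=\pm1$, if

$$
|t\,m_1(t)-\sigma/2|\le3/t\qquad\text{for all }t\le n.
$$

The discrete stack is one-sided with $\sigma=1$. The interpolated stack is one-sided with $\sigma=-1$ when the $\log Y_t$ are iid uniform on $[0,M]$ and $M$ is large enough for the given $n$. Indeed, as $M\to\infty$ its first rung emits the left end of every interior cell, and the two edge cells have total probability $2/t$. In asymptotic statements, the stack and the input law may vary with $n$.

The letter $C$ denotes a constant that may change between occurrences. Put $\ell_t=1+H_{t-1}$ and $\ell=\ell_n$, so that $1+\log n\le\ell\le2+\log n$. Define

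$$
(Ja)(t)=\sum_{s<t}\frac{a(s)}s,\qquad \Lambda_j=\sum_{i=0}^j\binom ji\frac{\ell^i}{i!}.
$$

Since $J^i1(t)\le H_{t-1}^i/i!$, we have, for $t\le n$ and $0<r<1$,

$$
(I+J)^j1(t)\le\Lambda_j,\qquad \Lambda_{j+1}\le(1+\ell)\Lambda_j,\qquad \sum_{j\ge0}r^j\Lambda_j=\frac{e^{\ell r/(1-r)}}{1-r}. \tag{4}
$$

## 3 What iteration preserves

Smoothed sequential ranks of exchangeable, distinct data are iid uniform (Rényi, 1962; Vovk et al., 2005). Hence every layer of the smoothed stack is iid uniform. The dependence between layers can also be described exactly.

Fix a time $t$, and let the *state* $X_j$ be the sorted list of $\tilde U^j_1,\dots,\tilde U^j_{t-1}$. In a Wright–Fisher population of size $t$, each individual chooses its parent independently and uniformly from the previous generation.

**Proposition 1 (The smoothed stack is a genealogy).** *In the smoothed stack:*

*(a) The states $X_1,X_2,\dots$ are independent.*

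*(b) The correlation of $\tilde U^1_t$ and $\tilde U^k_t$ is $(1-1/t)^{k-1}$.*

*(c) Hold the past and the seeds fixed and let $Y_t$ range over $\mathbb R$. The number of values taken by $\tilde U^k_t$ is distributed as the number of ancestors, $k-1$ generations back, of a Wright–Fisher population of size $t$.*

*Proof.* (a) Suppose that layer $j$ before time $t$ is independent of $(X_1,\dots,X_{j-1})$. The layer is iid, so its sorted values $X_j$ are independent of its ranks. Layer $j+1$ is a function of those ranks and fresh seeds, and is therefore independent of $(X_1,\dots,X_j)$. Induct on $j$.

(b) The vector $(\tilde U^1_t,\dots,\tilde U^j_t)$ is a function of $\tilde U^1_t$, the states $X_1,\dots,X_{j-1}$, and seeds at time $t$. It is thus independent of $X_j$. Given this vector, $\tilde K^{j+1}_t-1$ is binomial with parameters $t-1$ and $\tilde U^j_t$. So $\tilde U^{j+1}_t-\frac12$ has conditional mean $(1-1/t)(\tilde U^j_t-\frac12)$.

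(c) The possible emissions $(i+\xi^j_t)/t$, for $0\le i<t$, cut the circle $\mathbb R/\mathbb Z$ into $t$ equal arcs. Label each arc by the index $i$ of its right endpoint. Let $p_j(c)$ be the label of the arc containing the $c$th entry of $X_j$, and put $p_j(0)=0$.

If $p_j(c)\ne0$, the index at layer $j+1$ is at least $c$ exactly when the index at layer $j$ is at least $p_j(c)$. If $p_j(c)=0$, that event does not depend on the index at layer $j$. The jumps of the composite map are therefore the nonzero points in the image of $p_1\circ\dots\circ p_{k-1}$. Its number of values is the size of that image.

The $p_j$ are independent. Apply $p_j$ to an independent set that contains $0$ and is otherwise uniformly chosen given its size $a$. The selected entries of $X_j$ form an unordered sample of $a-1$ independent uniforms. So the image consists of $0$ and $a-1$ independent uniform labels. It is again uniformly chosen given its size, and that size is distributed as the number of distinct parents of $a$ individuals. Start from the full set and iterate. ∎

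The expected number of independent uniform self-maps of a $t$-element set needed to make their composition constant is asymptotic to $2t$ (Dalal and Schmutz, 2002). So the smoothed stack stops responding to $Y_t$ at an expected depth asymptotic to $2t$, although its output remains exactly uniform.

For a general stack, we run the smoothed stack alongside it, on the same input with independent seeds.

**Lemma 2 (Every stack follows the smoothed one).** *Put $A_1=1$ and $A_k=20k^2\ell\Lambda_{k-2}$ for $k\ge2$. For every stack and every $k$, with probability at least $1-n^{-2}$,*

$$
|U^k_t-\tilde U^k_t|\le A_k/t\qquad\text{for all }t\le n.
$$

*In particular $\delta_k(n)\le A_k/n+n^{-2}$.*

*Proof.* The claim is trivial for $k>n$. Otherwise define deterministic sequences by

$$
a_1=1,\qquad a_{j+1}=(1+1/k)(I+J)a_j+4k\ell+1.
$$

We show that $t|U^j_t-\tilde U^j_t|\le a_j(t)$. This holds for $j=1$, because the first rungs share their ranks.

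Suppose it holds at layer $j$. Then $K^{j+1}_t-\tilde K^{j+1}_t$ is at most

$$
\#\big\{s<t:\ 0<\tilde U^j_s-\tilde U^j_t\le a_j(s)/s+a_j(t)/t\big\}.
$$

Given $\tilde U^j_t$, this count is a sum of independent indicators with mean at most $\mu=(I+J)a_j(t)$. Use Chernoff's bound at parameter $1/k$, with $e^{1/k}-1\le k^{-1}+k^{-2}$. The count exceeds $(1+1/k)\mu+4k\ell$ with probability at most $e^{-4\ell}$. The opposite difference is handled symmetrically, and the position within the cell adds at most $1$. A union bound over $2kn$ counts costs at most $n^{-2}$.

Finally $a_2\le7k\ell$, so for $k\ge2$ we have $a_k\le7ek\ell\sum_{i\le k-2}(I+J)^i1\le A_k$ by (4). ∎

## 4 What iteration costs

### 4.1 A recursion for the defect

A rung subtracts, approximately, the average defect of the values it has stored. Define the residual $e_k(t)\in L^1[0,1]$ by

$$
t\,d_{k+1}(t)=t\,d_k(t)-\sum_{s\le t}d_k(s)+e_k(t). \tag{5}
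$$

A bar denotes the integral over $[0,1]$, so the mean biases obey (5) with residual $\bar e_k(t)$. We extend a finite stack by smoothed rungs when all depths are needed.

Always $\|e_k(t)\|_1\le3t$. For $k>\ell_t$ this is at most $3e^{k-1}$, so

$$
\sum_{k>\ell_t}r^{k-1}\|e_k(t)\|_1\le C\qquad(0<r\le1/20). \tag{6}
$$

The nonlinear part of the analysis is the following lemma, proved in Appendix A.

**Lemma 3 (The residual is of lower order).** *On iid input, the following hold with absolute constants.*

*(a) For every stack and $k\le\ell$, $\ |\bar e_k(n)|\le C(k+\log\ell)A_k$.*

*(b) For every tie-free stack, and for the discrete stack,*

$$
\sum_{k\ge1}r^{k-1}\|e_k(n)\|_1\le C\ell^Cn^{0.85r}\qquad(0<r\le1/20).
$$

The lemma applies at every $t\le n$ by shortening the horizon.

### 4.2 Each rung costs a logarithm

**Theorem 4 (Fixed depth).** *For each fixed $k$, $\ \delta_k(n)=\Theta\big((\log n)^{k-1}/n\big)$. Every one-sided stack on iid input satisfies*

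$$
m_k(n)=(1+o(1))\,\frac{\sigma\,(-\log n)^{k-1}}{2\,(k-1)!\;n}.
$$

*In particular, this holds with $\sigma=1$ for the discrete stack on every exchangeable, almost surely distinct input.*

*Proof.* The upper bound is Lemma 2, since $A_k=O_k(\ell^{k-1})$. Put $R_k(t)=t\,m_k(t)$. By (5) and Lemmas 2 and 3(a),

$$
R_{k+1}(t)=-JR_k(t)+O_k\big(\ell_t^{k-1}\log(2\ell_t)\big).
$$

The boundedly many $t$ with $\ell_t<k$ are absorbed into the constant. We have $R_1(t)=\sigma/2+O(1/t)$, and $J$ sends the sequence $\ell_t^i/i!$ to $\ell_t^{i+1}/(i+1)!+O_i(1)$. Induction gives, for $k\ge2$,

$$
R_k(t)=\frac{\sigma(-\ell_t)^{k-1}}{2(k-1)!}+O_k\big(\ell_t^{k-2}\log(2\ell_t)\big).
$$

This proves the formula, and with it the lower bound. ∎

The leading term depends only on the first rung. No later choice of interpolation or smoothing removes it.

### 4.3 Logarithmic depth costs a power

We solve (5) with a generating function in the depth. For $|z|<1$, put

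$$
\omega=\frac z{z-1},\qquad P_t=\prod_{s=1}^t\Big(1-\frac\omega s\Big),\qquad \pi_t=P_{t-1}-P_t=\frac{\omega P_{t-1}}t,
$$

$$
g_t(z)=(1-\omega)\,t\,d_1(t)-\omega\sum_{k\ge1}z^{k-1}e_k(t).
$$

Here $\operatorname{Re}\omega<1/2$, and $P_t=t^{-\omega}(1+O(1/t))/\Gamma(1-\omega)$ locally uniformly in $z$.

Let $B_t=\sum_{s\le t}\sum_kz^{k-1}d_k(s)$. Multiplying (5) by $z^k$ and summing gives $t(B_t-B_{t-1})=\omega B_t+g_t$. Equivalently, $P_tB_t=P_{t-1}B_{t-1}+P_{t-1}g_t/t$. Therefore

$$
n\sum_{k\ge1}z^{k-1}d_k(n)=g_n(z)+\frac{S_n(z)}{P_n},\qquad S_n(z)=\sum_{t\le n}\pi_t\,g_t(z). \tag{7}
$$

At $z=-r$ we have $\omega=w:=r/(1+r)$. The $\pi_t$ are then probability weights on the positive integers, with $\pi_t\le w\,t^{-1-w}$.

**Lemma 5 (Reading off the exponent).** *Fix $0<r<r'<1$, and put $w=r/(1+r)$ and $\alpha=w(1-w)$. Suppose that $|\bar g_t(z)|\le Ct^\theta$ for $t\le n$ and $|z|\le r'$, where $C$ and $\theta\in[0,w)$ do not depend on $n$. If $k/\log n\to\alpha$, then*

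$$
|m_k(n)|\le n^{-1+\varphi(\alpha)+o(1)},
$$

*with equality if $\liminf_n|\bar S_n(-r)|>0$. If the hypothesis holds for $\|g_t(z)\|_1$, the upper bound holds for $\|d_k(n)\|_1$.*

*Proof.* Choose $w_n\to w$ with $w_n(1-w_n)\log n=k-1$, and put $r_n=w_n/(1-w_n)$. Apply Cauchy's formula to (7) on the circle $z=-r_ne^{ix}$. There $\operatorname{Re}\omega$ has its unique maximum $w_n$ at $x=0$. The right side of (7), integrated or in $L^1$ according to the hypothesis, has size at most

$$
Cn^\theta+C\sum_{t\le n}(n/t)^{\operatorname{Re}\omega}\,t^{\theta-1}\le C\ell\,n^{\max(\operatorname{Re}\omega,\theta)}.
$$

Since $r_n^{1-k}n^{w_n}=n^{\varphi(\alpha)+o(1)}$, the upper bounds follow.

Outside a small fixed arc around $x=0$, this estimate is smaller by a power of $n$. Near the arc, $\operatorname{Re}\omega$ exceeds $\theta$ by a fixed amount. So the $\bar S_n$ are uniformly bounded analytic functions there, and hence equicontinuous. Moreover

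$$
(\omega-w_n)\log n-i(k-1)x=-\tfrac12w_n(1-w_n)(1-2w_n)\,x^2\log n+O(|x|^3\log n).
$$

Substitute $x=y/\sqrt{\log n}$ and use dominated convergence:

$$
n\,m_k(n)=(-r_n)^{1-k}\,n^{w_n}\,\frac{\Gamma(1-w)\,\bar S_n(-r)+o(1)}{\sqrt{2\pi\alpha(1-2w)\log n}}.\qquad∎
$$

**Theorem 6 (Small logarithmic depth).** *There is an absolute constant $\alpha_0>0$ with the following property. Let $k/\log n\to\alpha\in(0,\alpha_0)$. On iid input, every tie-free stack and the discrete stack satisfy*

$$
\|d_k(n)\|_1\le n^{-1+\varphi(\alpha)+o(1)}.
$$

*If the stack is also one-sided, then $|m_k(n)|=n^{-1+\varphi(\alpha)+o(1)}$. The discrete stack attains this rate on every exchangeable, almost surely distinct input.*

*Proof.* Let $r<1/20$. Then $w>0.95r$, and $t\|d_1(t)\|_1\le1$. So Lemma 3(b) gives the hypothesis of Lemma 5 in $L^1$, with $r'$ slightly above $r$. This proves the upper bound.

For a one-sided stack we must exclude cancellation in $\bar S_n(-r)$. Put $\varepsilon_t=\sum_kr^{k-1}|\bar e_k(t)|$. Since $\sum_t\pi_t/t=O(r)$,

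$$
|\bar S_n(-r)-\sigma/2|\le Cr+P_n+r\sum_{t\le n}\pi_t\varepsilon_t .
$$

Apply $(r\partial_r+2)^3$ to the series in (4). Together with Lemma 3(a) and (6), this gives

$$
\varepsilon_t\le C\log(2\ell_t)\,(1+r\ell_t)^4\,t^{r/(1-r)}.
$$

Use this bound when $\ell_t\le r^{-1.1}$. There $t^{r/(1-r)-w}\le e^{3r^2\ell_t}\le C$. These terms contribute to $r\sum\pi_t\varepsilon_t$ at most

$$
Cr^2\cdot r^{-1.1}\cdot r^{-0.4}\log(1/r)=Cr^{1/2}\log(1/r).
$$

For the remaining terms, Lemma 3(b) gives at most

$$
C\sum_{\ell_t>r^{-1.1}}\ell_t^C\,t^{-1-0.1r}\le Cr^{-C}\exp(-r^{-0.1}/C).
$$

Both contributions vanish as $r\to0$, uniformly in $n$ and in the stack. Also $P_n\to0$ for fixed $r$. Thus $\liminf_n|\bar S_n(-r)|\ge1/4$ for all $r$ below an absolute constant, and Lemma 5 applies. ∎

### 4.4 One bit is enough

The discrete stack receives a fresh bias at every time and every rung. One biased emission produces the same exponent, and in that case we can follow it up to $1/2$.

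The *one-bit stack* is the smoothed stack with the single seed $\xi^1_1$ drawn uniformly from $(\frac12,1]$. Its first layer is exactly iid uniform from time $2$ onward, and all its later rungs are exactly smoothed.

**Theorem 7 (One bit).** *There is a discrete set $\mathcal Z\subset(1/5,1/4)$ with the following property. If $k/\log n\to\alpha\in(0,1/4)\setminus\mathcal Z$, the one-bit stack satisfies*

$$
|m_k(n)|=n^{-1+\varphi(\alpha)+o(1)}.
$$

*At every depth $k$ it also satisfies $\sum_t\|d_k(t)\|_\infty^2\le1/4$.*

*Proof.* All expectations below refer to the smoothed stack. Relative to it, the one-bit stack has density $1+\psi$, where $\psi=\operatorname{sign}(\xi^1_1-\frac12)$. For any levels $u_t$, the variables $1\{\tilde U^k_t\le u_t\}-u_t$ are orthogonal with variance at most $1/4$. Bessel's inequality for $\psi$ gives the last claim.

For the first claim, note that $m_1(t)=\frac14\,1\{t=1\}$. Put $h(a,b)=1\{a\le b\}-\frac12-(b-a)$. The definition of a smoothed rung rearranges to

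$$
t(\tilde U^{k+1}_t-\tfrac12)=t(\tilde U^k_t-\tfrac12)-\sum_{s\le t}(\tilde U^k_s-\tfrac12)+\sum_{s<t}h(\tilde U^k_s,\tilde U^k_t)+\xi^{k+1}_t-\tfrac12 .
$$

Hence $\bar e_k(t)=\mathbb E\big[\psi\sum_{s<t}h(\tilde U^k_s,\tilde U^k_t)\big]$, which is zero for $t=1$.

Fix $t\ge2$ and condition on all layers $j\ge1$ before time $t$. This determines $\psi$. Let $Q_k$ be the conditional distribution function of $\tilde U^k_t$, and put $q_k(u)=Q_k(u)-u$. It depends only on the states $X_1,\dots,X_{k-1}$. Integrating $h$ against $Q_k$ gives

$$
\bar e_k(t)=\mathbb E[\psi G_k],\qquad G_k=-\sum_{a\in X_k}\big(q_k(a)-\bar q_k\big).
$$

By Proposition 1(a), $X_k$ is a uniform sample independent of the earlier states. The $G_k$ are therefore martingale differences in $k$, and $\mathbb EG_k^2\le(t-1)\,\mathbb E\int q_k^2$.

Next, $\int q_k^2=\int_0^1(Q_k^{-1}(v)-v)^2\,dv$. Both sides equal the integral of $2|u-v|$ over the region between the graph of $Q_k$ and the diagonal. The right side is the least mean squared distance in a coupling of $Q_k$ with the uniform law. Conditionally, $(\tilde U^k_t,\tilde U^1_t)$ is such a coupling. Proposition 1(b) now gives

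$$
\mathbb EG_k^2\le t\,\mathbb E(\tilde U^k_t-\tilde U^1_t)^2=\frac t6\big(1-(1-1/t)^{k-1}\big)\le\frac{k-1}6 .
$$

By orthogonality and the Cauchy–Schwarz inequality,

$$
\Big|\sum_kz^{k-1}\bar e_k(t)\Big|\le\frac{|z|}{\sqrt6\,(1-|z|^2)}.
$$

So Lemma 5 applies with $\theta=0$ for every $r<1$. The $\bar S_n$ converge to a function $\bar S$ that is analytic near the segment $(-1,0)$. At $z=-r$ we have $\pi_1=w$ and $\sum_{t\ge2}\pi_t=1-w$, so

$$
\bar S(-r)\ge w(1-w)\Big(\frac14-\frac r{\sqrt6\,(1-r^2)}\Big).
$$

This is positive for $r\le2/5$, which covers $\alpha\le1/5$. By analyticity, the zeros of $\bar S$ on $(-1,0)$ are isolated. Let $\mathcal Z$ be the corresponding values of $\alpha$. ∎

Square summability explains the endpoint. At any given depth, the one-bit error can exceed $t^{-1/2}$ only on a set of times of density zero.

**Corollary 8 (The depth threshold).** *Fix $\alpha>0$. If $k\ge\alpha\log n$, then*

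$$
\delta_k(n)\ge n^{-1+\varphi(\min(\alpha,1/4))-o(1)}.
$$

*For any sequence of depths $k=k(n)$, we have $\delta_k(n)=n^{-1+o(1)}$ if and only if $k=o(\log n)$. Both statements hold when the supremum is restricted to deterministic stacks.*

*Proof.* Take $\alpha'<\min(\alpha,1/4)$ outside $\mathcal Z$, and the one-bit stack of depth $\lfloor\alpha'\log n\rfloor$. Put enough smoothed rungs in front of it to reach depth $k$. Their output is iid, so its law is unchanged. Apply Theorem 7 and let $\alpha'$ increase. This gives the first claim, and also the necessity of $k=o(\log n)$.

Smoothed rungs followed by one discrete rung show that $\delta_k(n)\ge1/n$. If $k=o(\log n)$, then (4) with arbitrarily small $r$ gives $A_k=n^{o(1)}$, and Lemma 2 gives sufficiency.

Finally, the defect of a randomized stack is the average over its seeds of the defects of deterministic stacks. ∎

## 5 Relatives

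The one-step facts are established. Independence of sequential ranks is due to Rényi (1962), and exact validity under smoothing is in Vovk et al. (2005). Calibration bounds for a single interpolated or compressed step appear in [G] and in Tudor et al. (2026).

Rolling conformal prediction (Cheng et al., 2026) handles maps that change over time, with a factor-two miscoverage guarantee on exchangeable data. It evaluates the new point under every past map. A stack compares emissions made under different maps, so that guarantee concerns a different statistic.

The closest work on iteration is combinatorial. Allagan et al. (2026) iterate the unnormalized count of smaller predecessors, obtaining finite stabilization and Catalan fixed points. Division by $t$ changes every comparison across times, and our question concerns the resulting output law.

The linear part of (5) is classical. It is the identity minus the Cesàro averaging operator, a contraction on square-summable sequences (Brown et al., 1965). Linear statistics of one pass of sequential ranks were studied by Khmaladze and Parjanadze (1986). The Gaussian analogue is the transformation $W_t\mapsto W_t-\int_0^tW_s\,ds/s$ of Jeulin and Yor (1990). It preserves Wiener measure, forgets the endpoint, and has iterates given by Laguerre polynomials. Proposition 1(a) and the substitution $\omega=z/(z-1)$ follow that model. What is added here is control of the nonlinear rank map as the depth grows, and its consequences for calibration.

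## 6 Conclusion

The calibration of an online conformal step depends on how many such steps precede it. Each additional rung can cost a logarithm, and logarithmically many can cost the square root of $n$. Smoothing every emission preserves exact calibration, but one fixed bit breaks that protection.

Three limits remain. We have not computed $\alpha_0$, and the matching upper bound of Theorem 6 concerns integrated error on iid input. Beyond $\alpha_0$ we do not know whether some stack does worse than the exponent $\varphi$. Finally, condition (3) uses every knot, so the 39-knot, slope-guarded implementation of [G] is not covered.

## A The residual, bounded

The input is iid with continuous distribution function $F$. Put $\tilde U^0_t=F(Y_t)$. Let $\mathcal F_{t-1}$ be generated by $Y_1,\dots,Y_{t-1}$ and all the seeds of both stacks.

Write $Q^j_t$ for the conditional law of $U^j_t$ given $\mathcal F_{t-1}$, and $Z^j_t$ for the counting measure of $U^j_1,\dots,U^j_{t-1}$. The same letters denote their distribution functions. Tildes refer to the smoothed stack.

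**Lemma 9 (The smoothed stack is regular).** *With probability at least $1-n^{-2}$, for all $0\le j\le\ell+1$, all $t\le n$, and all intervals $I\subset[0,1]$,*

$$
\Big|\sqrt{\tilde Z^j_t(I)}-\sqrt{t|I|}\Big|\le C\sqrt\ell,\qquad \Big|\sqrt{t\,\tilde Q^j_t(I)}-\sqrt{t|I|}\Big|\le Cj\sqrt\ell .
$$

*Proof.* Each layer is iid uniform. Bernstein's inequality and a union bound give the first estimate for intervals with endpoints in $n^{-1}\mathbb Z$. Other intervals are trapped between these, with $t|I|$ changed by at most $2$.

The second estimate is exact for $j=0$. The preimage $I'$ of $I$ under a smoothed rung is a union of $t|I|+O(1)$ consecutive cells. It contains $t|I|+O(1)$ stored values, so the first estimate gives $\sqrt{t|I'|}=\sqrt{t|I|}+O(\sqrt\ell)$. Since $\tilde Q^{j+1}_t(I)=\tilde Q^j_t(I')$, induction finishes the proof. ∎

**Proof of Lemma 3(a).** Drop the superscript $k$, write $A=A_k$, and put

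$$
\Delta_s=\Pr\{U_s\le U_n\}-\Pr\{\tilde U_s\le\tilde U_n\}.
$$

By (3), $n\,m_{k+1}(n)=\sum_{s<n}\Delta_s+O(1)$. By Lemma 2, $|m_k(s)|\le2A/s$. Hence

$$
\bar e_k(n)=\sum_{s<n}\big(\Delta_s+m_k(s)\big)+O(A).
$$

For $s\ge n/\ell^2$, use

$$
|\Delta_s|\le\Pr\{|\tilde U_s-\tilde U_n|\le2A/s\}+n^{-2}\le5A/s.
$$

These terms total $O(A(1+\log\ell))$.

For $s<n/\ell^2$, Lemma 2 traps $\Delta_s$, up to $n^{-2}$, between the two expectations

$$
\mathbb E\big[\tilde Q_n([U_s\pm A/n,\infty))-\tilde Q_n([\tilde U_s,\infty))\big].
$$

On the events of Lemmas 2 and 9, the bracket equals

$$
\tilde U_s-U_s+O\Big(\frac An+k\sqrt{\frac{\ell A}{sn}}+\frac{k^2\ell}n\Big).
$$

The leading term has mean $-m_k(s)$, and the exceptional events add $O(n^{-2})$. Summed over $s<n/\ell^2$, the errors are $O(A+k\sqrt{A/\ell}+k^2/\ell)$. This is $O(kA)$ because $k\le\ell$. ∎

**Proof of Lemma 3(b).** The discrete stack reduces to a tie-free one. Subtract $\eta/t$ from every emission at time $t$, where $0<\eta<n^{-2}$. This separates ties and changes no rank in (3). The defects converge in $L^1$ as $\eta\to0$.

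So assume the stack is tie-free and $n\ge2$. By (6), we need only treat depths $1\le j\le\ell$. Write $O^*(x)$ for a quantity bounded by $C\ell^Cx$. Put

$$
D^j_t=t\,(Q^j_t-\tilde Q^j_t),\qquad N^j_t=Z^j_t-\tilde Z^j_t .
$$

These functions vanish at $0$ and at $1$. The idea is to separate early disturbances, which have small total variation, from late ones, which have had little time to grow.

Let $\mathcal C(V,\rho)$ be the class of functions within uniform distance $\rho$ of a function of total variation at most $V$. Both parameters add under sums. Monotone substitution preserves the class.

*Step 1: the grid suffices.* Each of $D^j_t$ and $N^j_t$ has the form $f=p-\tilde p$, with $p$ and $\tilde p$ nondecreasing. By Lemma 9, $\tilde p$ rises by $O^*(1)$ across each cell $[a,b]$ of the grid $\{i/t\}$.

On such a cell, write $p(u)=(1-\lambda(u))p(a)+\lambda(u)p(b)$, with $\lambda$ nondecreasing from $0$ to $1$. Then

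$$
f(u)=(1-\lambda(u))f(a)+\lambda(u)f(b)+O^*(1).
$$

Interpolating grid values by $\lambda$ adds no variation. Hence a uniform bound on the grid extends to $[0,1]$ at additive cost $O^*(1)$. Membership of $\mathcal C(V,\rho)$ extends in the same way, with the cost added to $\rho$.

*Step 2: stored values.* At a fixed $u$, the variable $1\{U^j_s\le u\}-1\{\tilde U^j_s\le u\}$ has conditional mean $D^j_s(u)/s$. Both emissions are nondecreasing in $Y_s$, so the two events are nested. The conditional second moment is therefore $|D^j_s(u)|/s$.

Freedman's inequality (Freedman, 1975) states that a martingale $M$ starting at zero, with increments bounded by $2$ and predictable variance $\langle M\rangle$, satisfies

$$
\Pr\{|M_t|\ge x,\ \langle M\rangle_t\le v\}\le2\exp\Big(-\frac{x^2}{2v+4x/3}\Big).
$$

Take a union bound over dyadic $v\in[1,2n]$, layers, times and grid points. With probability at least $1-n^{-2}$, at every $u=i/t$,

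$$
N^j_t(u)=\sum_{s<t}\frac{D^j_s(u)}s+O^*\bigg(1+\Big(\sum_{s<t}\frac{|D^j_s(u)|}s\Big)^{1/2}\bigg). \tag{8}
$$

We work on this event and that of Lemma 9.

*Step 3: one rung.* Let $y_1<\dots<y_{t-1}$ be the stored values of layer $j$, with $y_0=0$ and $y_t=1$. Define $\tilde y_i$ likewise. Condition (3) and the absence of ties give $Q^{j+1}_t(i/t)=Q^j_t(y_i)$, and the same holds with tildes. Thus

$$
D^{j+1}_t(i/t)=D^j_t(y_i)+t\big(\tilde Q^j_t(y_i)-\tilde Q^j_t(\tilde y_i)\big).
$$

Also $Z^j_t(y_i)=\tilde Z^j_t(\tilde y_i)$, so $\tilde Z^j_t(y_i)-\tilde Z^j_t(\tilde y_i)=-N^j_t(y_i)$. Apply both estimates of Lemma 9 to the interval between $y_i$ and $\tilde y_i$. This gives

$$
D^{j+1}_t(i/t)=(D^j_t-N^j_t)(y_i)+O^*\big(1+|N^j_t(y_i)|^{1/2}\big). \tag{9}
$$

*Step 4: a crude size bound.* Let $b_j(t)=\|D^j_t\|_\infty$. The first rungs share their ranks, so $D^1_t$ vanishes on the grid and $b_1=O^*(1)$. Since $O^*(\sqrt x)\le x/\ell+O^*(1)$, Steps 1–3 give

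$$
\|N^j_t\|_\infty\le(1+1/\ell)Jb_j(t)+O^*(1),\qquad b_{j+1}\le(1+1/\ell)^2(I+J)b_j+O^*(1).
$$

The constants do not depend on $j$, and there are at most $\ell$ iterations. By (4), both $Jb_j$ and $\|N^j_t\|_\infty$ are $O^*(\Lambda_{j-1})$. So the errors in (8) and (9), together with the extension costs of Step 1, total at most

$$
\gamma_j=C\ell^C\Lambda_{j-1}^{1/2}.
$$

By the Cauchy–Schwarz inequality and (4),

$$
\sum_{i\ge0}r^i\Lambda_i^{1/2}\le\Big(\sum_i(r/10)^i\Lambda_i\Big)^{1/2}\Big(\sum_i(10r)^i\Big)^{1/2}\le Cn^{0.06r}. \tag{10}
$$

*Step 5: early and late disturbances.* Put $\tau=\lfloor n^{1/4}\rfloor$ and $V_j=2\tau(I+J)^{j-1}1$. Set $\rho_j(t)=0$ for $t\le\tau$. For $t>\tau$, set

$$
\rho_1(t)=\gamma_1,\qquad \rho_{j+1}(t)=(I+J)\rho_j(t)+\gamma_j .
$$

We claim that $D^j_t\in\mathcal C(V_j(t),\rho_j(t))$. For $t\le\tau$ this holds because $D^j_t$ has variation at most $2t$. For $t>\tau$, induct on $j$, starting from $b_1\le\gamma_1$. By (8) and Step 1, $D^j_t-N^j_t$ lies in the class with variation parameter $V_{j+1}(t)$ and distance parameter $(I+J)\rho_j(t)$ plus the errors of those steps. The map $i\mapsto y_i$ is monotone, so (9) and Step 1 pass this to $D^{j+1}_t$. The accumulated new error is at most $\gamma_j$, which proves the claim.

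The recursion for $\rho_j$ sums only over $\tau<s<n$, and $\sum_{\tau<s<n}1/s\le\frac34\log n+1$. Let $\Lambda'_j$ be $\Lambda_j$ with this last quantity in place of $\ell$. Unrolling the recursion gives

$$
\rho_{j+1}(n)\le\gamma_1\Lambda'_j+\sum_{i=1}^j\gamma_i\Lambda'_{j-i}.
$$

By (4) and (10), and since $r\le1/20$,

$$
\sum_jr^{j-1}\rho_{j+1}(n)=O^*\big(n^{0.06r+0.75r/(1-r)}\big)=O^*(n^{0.85r}). \tag{11}
$$

*Step 6: removing the substitution.* At time $n$, let $y(u)=y_{\lceil nu\rceil}$. Lemma 9 and Step 4 give

$$
|y(u)-u|\le\beta_j=O^*\big(n^{-1/2}+\Lambda_{j-1}/n\big).
$$

A function $f$ of variation $V$ satisfies $\int|f(y(u))-f(u)|\,du\le2\beta_jV$. To see this, bound the integrand by the variation of $f$ on $[u-\beta_j,u+\beta_j]$ and integrate. Replacing $u$ by $\lceil nu\rceil/n$ in $D^{j+1}_n$ costs at most $2$ in $L^1$, because its variation is at most $2n$. So (9) and Step 5 give

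$$
\|D^{j+1}_n-D^j_n+N^j_n\|_1\le2+3\rho_{j+1}(n)+2\beta_jV_{j+1}(n).
$$

The function on the left has expectation $d_j(n)-e_j(n)$. It is bounded by $3n$ on the exceptional events, which have probability at most $2n^{-2}$. Therefore

$$
\|e_j(n)\|_1\le C+3\rho_{j+1}(n)+2\beta_jV_{j+1}(n).
$$

Sum against $r^{j-1}$. The middle term is controlled by (11). The last contributes

$$
O^*\Big(n^{-1/4}\sum_ir^i\Lambda_i+n^{-3/4}\Big(\sum_ir^{i/2}\Lambda_i\Big)^2\Big).
$$

This is $O^*(1)$ by (4), because $r/(1-r)<1/4$ and $2\sqrt r/(1-\sqrt r)<3/4$ for $r\le1/20$. ∎

## References

[G] The source manuscript (2026), on the fence-post transform as one operator in a grammar of distributional transforms.

Allagan, J., Gao, S., and Testart, B. (2026). Iterating the Lehmer code on inversion sequences: Catalan fixed points and finite stabilization. arXiv:2608.24476.

Brown, A., Halmos, P. R., and Shields, A. L. (1965). Cesàro operators. *Acta Scientiarum Mathematicarum (Szeged)*, 26.

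Cheng, C., Liang, R., and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Dalal, A. and Schmutz, E. (2002). Compositions of random functions on a finite set. *Electronic Journal of Combinatorics*, 9.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV*.

Khmaladze, E. V. and Parjanadze, A. M. (1986). Functional limit theorems for linear statistics from sequential ranks. *Probability Theory and Related Fields*, 73.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont*, 8.

Tudor, D. A., Kurowicka, D., Negyesi, B., and Zoller, V. (2026). Retrieving predictive densities from conformal predictive distributions. arXiv:2609.23350.

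Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
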